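\documentclass[a4paper,12pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textup{(}\textit{\roman*}\textup{)}}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Tt}{\tilde{\mathcal{T}}}
\newcommand{\pmsX}{\mathbf{P}(\Xcal)}
\newcommand{\DE}{D_{\Ecal}}
\newcommand{\DEp}{D_{\Ecal'}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{ex}[lemma]{Example}

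\title{The cost of pruning an exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The worst-case error of an exponential family $\Ecal$ on a finite set is the maximal information divergence
  $\max\DE$.  This article asks how much the error grows when $\Ecal$ is replaced by its best subfamily of half the
  dimension.  For partition models the increase is at most $\log(2)$.  Over all families of dimension $k$, on finite
  sets of any size, the largest increase is $\frac12\log k+O(\log\log k)$.  The lower bound comes from families that
  contain the uniform distribution and whose own error is optimal up to an additive constant.  Over all families with
  $\max\DE\le D$ the largest increase is of order $\log D$ as $D\to\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Ecal$ be an exponential family of dimension $k$ on a set $\Xcal$ with $N$ elements.  For $P$ in the probability
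simplex $\pmsX$ put $\DE(P)=\inf_{Q\in\Ecal}D(P\|Q)$.  Rauh~\cite[Theorem~28]{Rauh13} proved that
\begin{equation}
  \label{eq:rauh}
  \max\DE\ge\log\frac{N}{k+1},
\end{equation}
with equality only for partition models with blocks of equal size.  Partition models are also easy to shrink: Merging
the blocks in pairs halves the dimension and adds at most $\log(2)$ to the error.  The aim here is to find out how far
this extends to other families:
\begin{itemize}
\item Given $\Ecal$ and $l<k$, how small can $\max\DEp$ be made by choosing an exponential family
  $\Ecal'\subseteq\Ecal$ of dimension at most $l$?
\end{itemize}

The question connects the two notions of optimality in~\cite{Rauh13}.  A family with $\max\DE\le D$ is \emph{dimension
  $D$-optimal} if no family of smaller dimension satisfies the same bound, and it is \emph{inclusion $D$-optimal} if no
proper subfamily does.  Rauh introduced the second notion as a local version of the first and separated them by an
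example on three states.  The maximization of $\DE$ goes back to Ay~\cite{Ay02}.  Later results on the maximal
divergence include bounds for neural network models~\cite{MRA13}, and formulas and algorithms for linear and toric
models~\cite{AH23}.  The best subfamily of a general exponential family appears not to have been estimated before.

\begin{defi}
  A \emph{subfamily} of $\Ecal$ is an exponential family contained in $\Ecal$, with any reference measure.  The
  \emph{cost of pruning} $\Ecal$ to dimension $l$ is
  \begin{equation*}
    \Gamma_{l}(\Ecal)=\inf\left\{\max\DEp:\Ecal'\text{ is a subfamily of }\Ecal,\ \dim\Ecal'\le l\right\}-\max\DE.
  \end{equation*}
  The \emph{halving cost} $\Gamma(\Ecal)$ is the value at $l=\lfloor\frac12\dim\Ecal\rfloor$.
\end{defi}
Pruning covers every way of simplifying a model by affine constraints on its natural parameters, such as deleting
features, freezing weights or tying weights together.  Removing all $k$ parameters never costs more than $\log(k+1)$
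(Corollary~\ref{cor:point}).  The main result says that removing half of them can cost about half as much, and not more.
Throughout, $C$ denotes a positive absolute constant whose value may change between occurrences.

\begin{thm}
  \label{thm:main}
  Let $k\ge3$ and $D\ge3$.  With suprema taken over exponential families on all finite sets,
  \begin{align*}
    \tfrac12\log k-\tfrac12\log\log k-C&\le\sup_{\dim\Ecal=k}\Gamma(\Ecal)\le\tfrac12\log k+\log\log k+C,\\
    \tfrac12\log D-\tfrac32\log\log D-C&\le\sup_{\max\DE\le D}\Gamma(\Ecal)\le3\log D+C.
  \end{align*}
\end{thm}

Both lower bounds come from one construction (Theorem~\ref{thm:example}).  For large $k$ it gives a family on
$\exp(O(k\log^{2}k))$ states that contains the uniform distribution and attains~\eqref{eq:rauh} up to an additive
constant.  Nevertheless, none of its subfamilies of dimension at most $k/2$ has a smaller error than a partition model
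with $O(\sqrt{k\log k})$ blocks of nearly equal size.

The construction uses a random vector configuration of the kind introduced by Gluskin~\cite{Gluskin81}.  Its closest
geometric relatives are the convex body without symmetric projections of Gluskin, Litvak and
Tomczak-Jaegermann~\cite{GLT01} and the saturated normed spaces of Szarek and Tomczak-Jaegermann~\cite{ST04}, where the
threshold $\sqrt{k\log k}$ already occurs.  The matching upper bound uses the solution of the slicing problem by Klartag
and Lehec~\cite{KL25}.

Section~\ref{sec:prelim} fixes the notation and states the results quoted from convex geometry.
Section~\ref{sec:major} turns a bound on $\max\DE$ into pointwise inequalities and gives two simple examples.  The
construction is carried out in Section~\ref{sec:lower}, and the upper bounds are proved in Section~\ref{sec:upper}.

\section{Preliminaries}
\label{sec:prelim}

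All facts in this section are known.  Theorems~\ref{thm:design} to~\ref{thm:sections} are needed only for the upper
bounds.

\subsection{Exponential families}

Logarithms are natural.  Inequalities between functions on $\Xcal$ are meant pointwise, and
$R(\Ycal)=\sum_{x\in\Ycal}R(x)$ for $R\in\Rb^{\Xcal}$ and $\Ycal\subseteq\Xcal$.  For $f\in\Rb^{\Xcal}$ let
\begin{equation*}
  Z(f)=\sum_{x\in\Xcal}e^{f(x)},\qquad Q_{f}=e^{f}/Z(f).
\end{equation*}
The function $Z$ is convex.  An \emph{exponential family} is a set $\Ecal=\{Q_{f}:f\in\Lcal\}$ with
$\Lcal=\log\nu+\Tt$, where the \emph{reference measure} $\nu$ is strictly positive and the \emph{extended tangent space}
$\Tt\subseteq\Rb^{\Xcal}$ is a linear space that contains the constants.  Its dimension is $k=\dim\Tt-1$, and its
\emph{normal space} is $\Tt^{\perp}$.  The subfamilies of $\Ecal$ correspond to the affine subspaces of $\Lcal$ that are
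invariant under adding constants.  More generally, the image under $f\mapsto Q_{f}$ of any $l$-dimensional affine
subspace of $\Lcal$ is a subfamily of dimension at most~$l$.

The \emph{information divergence} is $D(P\|Q)=\sum_{x}P(x)\log(P(x)/Q(x))$.  If $Q\in\Ecal$ and $P-Q\in\Tt^{\perp}$,
then $\DE(P)=D(P\|Q)$; see~\cite[Section~2.2]{Rauh13}.  For $P\in\pmsX$ and $\epsilon>0$ the definition gives
\begin{equation}
  \label{eq:dominate}
  e^{f}\ge\epsilon P\quad\Longrightarrow\quad D(P\|Q_{f})\le\log\frac{Z(f)}{\epsilon}.
\end{equation}

\begin{thm}
  \label{thm:design}
  For every $n$-dimensional linear space $\Tt\subseteq\Rb^{\Xcal}$ there is $\mu_{0}\in\pmsX$ such that
  $\max_{x}\vartheta(x)^{2}\le n\sum_{x}\mu_{0}(x)\vartheta(x)^{2}$ for all $\vartheta\in\Tt$.
\end{thm}
\begin{proof}
  See Kiefer and Wolfowitz~\cite{KW60}.
\end{proof}

\subsection{Convex bodies}

Write $|\cdot|$ for the Euclidean norm on $\Rb^{n}$ and $B$ for its unit ball.  A \emph{convex body} is a compact convex
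set with nonempty interior.  It is \emph{isotropic} if the uniform distribution on it has mean zero and identity
covariance.  Every convex body has an isotropic affine image.

\begin{thm}
  \label{thm:isotropic}
  Let $K\subseteq\Rb^{n}$ be an isotropic convex body.
  \begin{romanlist}
  \item $\vol K\ge C^{-n}$.
  \item $\vol\{y\in K:\ip yv\ge t\}\le2e^{-t/C}\vol K$ for all unit vectors $v$ and all $t\ge0$.
  \end{romanlist}
\end{thm}
\begin{proof}
  The first statement is the slicing theorem~\cite[Theorem~1.2]{KL25}.  The second is a standard consequence of Borell's
  lemma, see~\cite[Section~2.4]{BGVV14}.
\end{proof}

For a convex body $L=-L$ denote the polar body by $L^{\circ}$.  The \emph{Gaussian width} of $L$ is
$\omega(L)=\mathbb{E}\max_{y\in L}\ip gy$, where $g$ is a standard Gaussian vector.

\begin{thm}
  \label{thm:sections}
  Let $L=-L$ be a convex body in $\Rb^{n}$, and let $1\le l<n$.
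  \begin{romanlist}
  \item $\vol L\cdot\vol L^{\circ}\le(\vol B)^{2}$.
  \item If $B\subseteq L$ and $\vol L\le A^{n}\vol B$, then $L\cap H\subseteq(CA)^{n/l}B$ for some linear subspace $H$
    of codimension $l$.
  \item $L\cap H\subseteq C\omega(L)l^{-1/2}B$ for some linear subspace $H$ of codimension $l$.
  \end{romanlist}
\end{thm}
\begin{proof}
  These are the Blaschke--Santal\'o inequality~\cite{MP90}, the volume ratio theorem of Szarek and
  Tomczak-Jaegermann~\cite[Theorem~6.1]{Pisier89} and the low $M^{*}$-estimate of Pajor and
  Tomczak-Jaegermann~\cite{PT86}.
\end{proof}

\section{Majorants}
\label{sec:major}

The following lemma is a converse of~\eqref{eq:dominate}.  It is related to Ay's results~\cite{Ay02} that maximizers of
$\DE$ have small support, on which they are proportional to their best approximation.  Its use is that a majorant of a
sum of several distributions approximates all of them at once.

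\begin{lemma}
  \label{lem:majorant}
  Let $\Ecal$ have dimension $k$, and let $D=\max\DE$.  For every strictly positive $R\in\Rb^{\Xcal}$ there are
  $f\in\Lcal$ and $\Ycal\subseteq\Xcal$ with $|\Ycal|\le k+1$ such that
  \begin{equation*}
    e^{f}\ge R\quad\text{and}\quad Z(f)\le e^{D}R(\Ycal).
  \end{equation*}
\end{lemma}
\begin{proof}
  The polyhedron $\{f\in\Lcal:f\ge\log R\}$ is nonempty, since constants can be added to $f$.  On this polyhedron
  $\log Z$ has compact sublevel sets, so it has a minimizer~$f$.  The gradient of $\log Z$ at $f$ is $Q_{f}$.  Hence the
  Karush--Kuhn--Tucker conditions give a vector $P\ge0$ of multipliers, supported on $\{x:e^{f(x)}=R(x)\}$, such that
  \begin{equation*}
    \sum_{x}Q_{f}(x)\vartheta(x)=\sum_{x}P(x)\vartheta(x)\qquad\text{for all }\vartheta\in\Tt.
  \end{equation*}
  By Carath\'eodory's theorem for cones, applied in the dual space of $\Tt$, one may assume that $\Ycal=\supp(P)$ has at
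  most $k+1$ elements.  The choice $\vartheta=1$ shows $P\in\pmsX$.  Since $P-Q_{f}\in\Tt^{\perp}$, Jensen's inequality
  yields
  \begin{equation*}
    D\ge\DE(P)=D(P\|Q_{f})\ge-\log Q_{f}(\Ycal)=\log\frac{Z(f)}{R(\Ycal)}.\qedhere
  \end{equation*}
\end{proof}

\begin{cor}
  \label{cor:point}
  If $\Ecal$ has dimension $k$, then $0\le\Gamma_{l}(\Ecal)\le\log(k+1)$ for all $l\ge0$.
\end{cor}
\begin{proof}
  The first inequality is clear.  For $R=1$ the lemma gives $f\in\Lcal$ with $Z(f)\le(k+1)e^{D}$ and $e^{f}\ge P$ for
  all $P\in\pmsX$.  Apply~\eqref{eq:dominate} to the subfamily $\{Q_{f}\}$.
\end{proof}

\begin{ex}
  \label{ex:partition}
  Let $\Ecal$ consist of the positive distributions that are constant on each of the $k+1$ blocks of a partition.  Then
  $\max\DE$ is the logarithm of the largest block size~\cite[Lemma~16]{Rauh13}.  Merging blocks shows
  $\Gamma_{l}(\Ecal)\le\log\lceil\frac{k+1}{l+1}\rceil$, and so $\Gamma(\Ecal)\le\log(2)$.  If the blocks have equal
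  size, then~\eqref{eq:rauh} gives $\Gamma_{l}(\Ecal)\ge\log\frac{k+1}{l+1}$.
\end{ex}

\begin{ex}
  If no increase of the error is allowed, then pruning may be impossible even in codimension one.  The following
  extends~\cite[Example~27]{Rauh13}.  Let $N\ge3$, $D\ge\log(2)$ and $x_{0}\in\Xcal$, and let $U$ be uniform on
  $\Xcal\setminus\{x_{0}\}$.  Let $\Ecal$ have normal space $\Rb(U-\delta_{x_{0}})$ and reference measure
  $e^{-D}U+(1-e^{-D})\delta_{x_{0}}$.  The maximum of $\DE$ is attained at $U$ or at
  $\delta_{x_{0}}$~\cite[Section~VI]{Rauh11}, so $\max\DE=\DE(U)=D$.  The normal space of a proper subfamily $\Ecal'$
  contains some $v\neq0$ with $v(x_{0})=0$.  Near $t=0$ the function $t\mapsto\DEp(U+tv)$ is the negative entropy of
  $U+tv$ plus an affine function, so it is strictly convex.  Therefore $\max\DEp>\DEp(U)\ge D$, and $\Ecal$ is inclusion
  $D$-optimal of dimension $N-2$.
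\end{ex}

\section{Exponential families without good subfamilies}
\label{sec:lower}

The goal of this section is the following result.

\begin{thm}
  \label{thm:example}
  For every sufficiently large $k$ and every integer $m$ with $3\le m\le k$ there is an exponential family $\Ecal$ of
  dimension $k$ on $N\le\exp(Ck\log^{2}k)$ states that contains the uniform distribution and has the following
  properties:
  \begin{romanlist}
  \item $\max\DE\le\log(N/m)+4$.
  \item Every subfamily $\Ecal'$ of dimension at most $k-m$ satisfies
    \begin{equation*}
      \max_{x\in\Xcal}\DEp(\delta_{x})\ge\log N-\tfrac12\log(k\log k)-6.
    \end{equation*}
  \end{romanlist}
  In particular, $\Gamma_{k-m}(\Ecal)\ge\log(m/\sqrt{k\log k})-10$.
\end{thm}

The family is a partition model with two kinds of additional states, called targets and guards.  In the full family the
probability of a target can be raised while all guards stay under control.  In a small subfamily there is always a
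target whose probability cannot be raised by much, because some guard would then take almost all the mass.

The sufficient statistics of the targets are given by the next lemma.  It is a variant of the random constructions
in~\cite{GLT01,ST04}, and the proof follows Gluskin's scheme of a union bound over a net of projections.

\begin{lemma}
  \label{lem:vectors}
  Let $d$ be sufficiently large, $M=d^{5}$ and $\tau=6\sqrt{\log(d)/d}$.  There are unit vectors $u_{1},\dots,u_{M}$
  spanning $\Rb^{d}$ such that:
  \begin{romanlist}
  \item $|\ip{u_{i}}{u_{j}}|\le\tau$ for all $i\neq j$.
  \item For every orthogonal projection $\Pi$ of rank $r\ge1$ there is an index $i$ with
    \begin{equation*}
      \ip{\Pi u_{i}}{u_{i}}\ge\frac{r}{2d}\quad\text{and}\quad|\ip{\Pi u_{i}}{u_{j}}|\le\tau\text{ for all }j\neq i.
    \end{equation*}
  \end{romanlist}
\end{lemma}
\begin{proof}
  Choose the $u_{i}$ independently and uniformly from $\{\pm d^{-1/2}\}^{d}$, and put $\tau_{0}=5\sqrt{\log(d)/d}$.  For
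  a fixed $v$ with $|v|\le1$ Hoeffding's inequality gives
  \begin{equation}
    \label{eq:hoeffding}
    \Pr(|\ip{u_{i}}{v}|>\tau_{0})\le2e^{-d\tau_{0}^{2}/2}=2d^{-25/2}.
  \end{equation}
  Hence (\textit{i}) fails with probability at most $2M^{2}d^{-25/2}=2d^{-5/2}$.

  The matrix $\Sigma=\frac dM\sum_{i}u_{i}u_{i}^{\top}$ has unit diagonal, and each other entry is an average of $M$
  independent signs.  With probability at least $1-2d^{2}e^{-d^{3}/32}$ all these averages have absolute value at most
  $1/(4d)$.  In this case all eigenvalues of $\Sigma$ are at least $3/4$, so the $u_{i}$ span $\Rb^{d}$.  Moreover, for
  every $\Pi$ of rank $r\ge1$ the numbers $\ip{\Pi u_{i}}{u_{i}}\in[0,1]$ have average
  $\tr(\Pi\Sigma)/d\ge3r/(4d)$.  Therefore at least $Mr/(4d)\ge d^{4}/4$ of them are at least $r/(2d)$.

  Now fix an orthogonal projection $\Pi_{0}$.  Call $i$ \emph{bad} if $|\ip{u_{i}}{\Pi_{0}u_{j}}|>\tau_{0}$ for some
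  $j<i$.  This event depends only on $u_{1},\dots,u_{i}$.  By~\eqref{eq:hoeffding}, its conditional probability given
  $u_{1},\dots,u_{i-1}$ is at most $q=2Md^{-25/2}$.  So the probability that at least $d^{3}$ indices are bad is at most
  $(Mq)^{d^{3}}\le e^{-d^{3}}$.  The same holds with $j>i$ in place of $j<i$.

  By the usual volume argument the set of all orthogonal projections contains a $1/d$-net for the operator norm with at
  most $(3d)^{d^{2}}$ elements.  Apply the last estimate to each $\Pi_{0}$ in this net, and note that
  $\tau_{0}+1/d\le\tau$.  With probability at least $1-2(3d)^{d^{2}}e^{-d^{3}}$ it follows that for every $\Pi$ fewer
  than $2d^{3}$ indices $i$ satisfy $|\ip{\Pi u_{i}}{u_{j}}|>\tau$ for some $j\neq i$.

  For large $d$ the three events occur together with positive probability, and $d^{4}/4\ge2d^{3}$.  This
  gives~(\textit{ii}).
\end{proof}

Fix $k$ and $m$ as in the theorem.  Let $b=\lfloor(m-1)/2\rfloor$ and $d=k-b$, so that $m/4\le b\le d$ and $d\ge k/2$.
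Take $M$, $\tau$ and $u_{1},\dots,u_{M}$ from Lemma~\ref{lem:vectors}, and put
\begin{equation*}
  \beta=3d\tau=18\sqrt{d\log d},\qquad s=b/\beta,\qquad G=\log\beta+2.
\end{equation*}
Then $s\tau\le1$ and $G\ge4$.  The set
\begin{equation*}
  W=\left\{w\in\Rb^{d}:|\ip{w}{u_{j}}|\le1/s\text{ for }j=1,\dots,M\right\}
\end{equation*}
is a polytope of dimension $d$.  Its vertex set $\Wcal$ has at most $(2M)^{d}$ elements.  Let
$c=\lceil(2M)^{dG}\rceil$ and $\lambda=\log(bc)/G$.  Then
\begin{equation}
  \label{eq:lambda}
  e^{\lambda G}=bc\quad\text{and}\quad e^{\lambda}\ge(2M)^{d}\ge\max\{|\Wcal|,b,e\}.
\end{equation}

The state space $\Xcal$ is the disjoint union of blocks $\Xcal^{1},\dots,\Xcal^{b}$ of cardinality $c$, of
\emph{targets} $y_{1},\dots,y_{M}$ and of the set $\Wcal$ of \emph{guards}.  Since $c\ge(2M)^{4d}$, its cardinality
satisfies $bc\le N\le2bc$.  In particular, $\log N\le Ck\log^{2}k$.  For
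$(t,\theta,\sigma)\in\Rb^{b}\times\Rb^{d}\times\Rb$ write $\bar t=\frac1b\sum_{a}t_{a}$ and define $f\in\Rb^{\Xcal}$ by
\begin{equation}
  \label{eq:family}
  \begin{aligned}
    f(x)&=t_{a}&&\text{for }x\in\Xcal^{a},\\
    f(y_{j})&=\bar t+\sigma+\ip{\theta}{u_{j}}&&\text{for }j=1,\dots,M,\\
    f(w)&=\bar t+\lambda\left(\sigma+\ip{\theta}{w}\right)&&\text{for }w\in\Wcal.
  \end{aligned}
\end{equation}
The map $(t,\theta,\sigma)\mapsto f$ is linear, and it is injective because $\Wcal$ affinely spans $\Rb^{d}$.  Adding a
constant to all $t_{a}$ adds the same constant to $f$.  Hence the image $\Tt$ contains the constants and has dimension
$b+d+1=k+1$.  Let $\Ecal=\{Q_{f}:f\in\Tt\}$.  This exponential family has dimension $k$ and contains the uniform
distribution.

\begin{lemma}
  \label{lem:full}
  $\max\DE\le\log(5ec)$.
\end{lemma}
\begin{proof}
  Given $P\in\pmsX$, put $\phi_{j}=\log(1+sP(y_{j}))$ and choose
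  \begin{equation*}
    t_{a}=\log\left(P(\Xcal^{a})+\tfrac1b\right),\qquad\theta=\sum_{j}\phi_{j}u_{j},\qquad\sigma=\log\beta=G-2.
  \end{equation*}
  Then $1/b\le e^{\bar t}\le\frac1b\sum_{a}e^{t_{a}}\le2/b$.  The $\phi_{j}$ are non-negative with sum at most $s$.  By
  Lemma~\ref{lem:vectors}(\textit{i}) and the definition of $W$,
  \begin{equation*}
    |\ip{\theta}{u_{j}}-\phi_{j}|\le s\tau\le1\text{ for all }j,\qquad|\ip{\theta}{w}|\le1\text{ for all }w\in\Wcal.
  \end{equation*}
  Consider the three kinds of states in~\eqref{eq:family}.  On the blocks $e^{f}\ge P$, and the blocks contribute at
  most $2c$ to $Z(f)$.  The targets satisfy
  \begin{equation*}
    \frac{P(y_{j})}{e}=\frac{\beta sP(y_{j})}{eb}\le e^{f(y_{j})}\le\frac{2e\beta(1+s)}{b}\le4e\beta,
  \end{equation*}
  so they contribute at most $4e\beta M\le c$.  By~\eqref{eq:lambda} and $G\ge4$ the guards satisfy
  \begin{equation*}
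    1\le\tfrac1be^{\lambda(G-3)}\le e^{f(w)}\le\tfrac2be^{\lambda(G-1)}=2ce^{-\lambda},
  \end{equation*}
  so they contribute at most $2c$.  Altogether $e^{f}\ge P/e$ and $Z(f)\le5c$, and~\eqref{eq:dominate} applies.
\end{proof}

\begin{lemma}
  \label{lem:sub}
  If $\Ecal'$ is a subfamily of dimension at most $k-m$, then there is a target $y_{i}$ such that
  $Q(y_{i})\le e^{G}/(bc)$ for all $Q\in\Ecal'$.
\end{lemma}
\begin{proof}
  Adding a constant to $f$ does not change its parameter $\theta$.  Hence the parameters $\theta$ of the functions $f$
  with $Q_{f}\in\Ecal'$ form an affine subspace of $\Rb^{d}$ of dimension at most $k-m$.  Its linear span has dimension
  at most $k-m+1\le k-2b=d-b$.  So there is an orthogonal projection $\Pi$ of rank $b$ with $\Pi\theta=0$ for all these
  parameters.  Choose $i$ according to Lemma~\ref{lem:vectors}(\textit{ii}), and let
  \begin{equation*}
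    w^{*}=u_{i}-\frac{\Pi u_{i}}{\ip{\Pi u_{i}}{u_{i}}}.
  \end{equation*}
  Then $\ip{w^{*}}{u_{i}}=0$, and $|\ip{w^{*}}{u_{j}}|\le\tau+2d\tau/b\le3d\tau/b=1/s$ for $j\neq i$.  Thus
  $w^{*}\in W$.

  Let $Q_{f}\in\Ecal'$, where $f$ has parameters $(t,\theta,\sigma)$, and put $\alpha=\sigma+\ip{\theta}{u_{i}}$.  Since
  $\Pi\theta=0$,
  \begin{equation*}
    \ip{\theta}{u_{i}}=\ip{\theta}{w^{*}}\le\max_{w\in\Wcal}\ip{\theta}{w}.
  \end{equation*}
  Therefore some guard contributes at least $e^{\bar t+\lambda\alpha}$ to $Z(f)$.  The blocks contribute
  $c\sum_{a}e^{t_{a}}\ge bc\,e^{\bar t}=e^{\bar t+\lambda G}$.  As $\lambda\ge1$, it follows that
  \begin{equation*}
    Q_{f}(y_{i})\le\frac{e^{\alpha}}{e^{\lambda\alpha}+e^{\lambda G}}
    \le e^{(1-\lambda)\max\{\alpha,G\}}\le e^{(1-\lambda)G}=\frac{e^{G}}{bc}.\qedhere
  \end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
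  Statement (\textit{i}) follows from Lemma~\ref{lem:full}, because $c\le N/b\le4N/m$ and $\log(20e)<4$.  For the target
  $y_{i}$ of Lemma~\ref{lem:sub},
  \begin{equation*}
    \DEp(\delta_{y_{i}})\ge\log(bc)-G\ge\log\frac N2-\log\left(18\sqrt{k\log k}\right)-2.
  \end{equation*}
  This proves (\textit{ii}), since $\log(36)+2<6$.
\end{proof}

\section{Existence of good subfamilies}
\label{sec:upper}

In this section $\Ecal$ is an arbitrary exponential family of dimension $k$ on $N$ states, $D=\max\DE$, and $n=k+1$ is
the dimension of $\Lcal$.  There are two upper bounds.  The first depends only on the dimensions.

\begin{thm}
  \label{thm:upper-k}
  If $k\ge2$ and $1\le l\le k$, then
  \begin{equation*}
    \Gamma_{l}(\Ecal)\le\tfrac12\log n+\log\log n+C\,\frac nl.
  \end{equation*}
\end{thm}

\begin{thm}
  \label{thm:upper-D}
  If $1\le l\le k$, then
  \begin{align*}
    \Gamma_{l}(\Ecal)&\le\log\frac nl+2\log(D+2)+\log\log\frac{eN}{l}+C\\
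    &\le\log\frac nl+3\log\left(D+2+\log\frac nl\right)+C.
  \end{align*}
\end{thm}

By Example~\ref{ex:partition} the term $\log(n/l)$ in Theorem~\ref{thm:upper-D} is necessary.  Three lemmas prepare the
proofs.  The first one finds a convex body in $\Lcal$ in which the majorants of $\epsilon P$ are not too rare, whatever
the distribution $P$ is.

\begin{lemma}
  \label{lem:body}
  There is a convex body $K$ in $\Lcal$ with the following properties:
  \begin{romanlist}
  \item Every $f\in K$ satisfies $e^{f}\ge1/n$ and $Z(f)\le3e^{D+1}$.
  \item $\vol\{f\in K:e^{f}\ge\epsilon P\}\ge\frac12e^{-2\epsilon n}\vol K$ for all $P\in\pmsX$ and
    $0<\epsilon\le\frac12$.
  \end{romanlist}
\end{lemma}
\begin{proof}
  For $R\ge0$ consider the compact convex set
  \begin{equation*}
    K(R)=\left\{f\in\Lcal:e^{f}\ge R+\tfrac1n,\ Z(f)\le3e^{D+1}\right\}.
  \end{equation*}
  Lemma~\ref{lem:majorant} gives $g_{R}\in\Lcal$ with $e^{g_{R}}\ge R+\frac1n$ and $Z(g_{R})\le e^{D}(R(\Xcal)+1)$; here
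  the bound $|\Ycal|\le n$ is used.  If $R(\Xcal)\le1$, then $K(R)$ contains
  $g_{R}+\{\vartheta\in\Tt:0\le\vartheta\le1\}$.  The set in braces is a neighbourhood of the constant $\frac12$ in
  $\Tt$.  Hence
  \begin{equation*}
    V=\inf\left\{\vol K(R):R\ge0,\ R(\Xcal)\le1\right\}
  \end{equation*}
  is positive.  Choose $R_{0}\ge0$ with $R_{0}(\Xcal)\le1$ and $\vol K(R_{0})\le2V$, and let $K=K(R_{0})$.  Then
  (\textit{i}) holds.

  For (\textit{ii}) put $R=R_{0}+\epsilon P$ and $R'=R/(1+\epsilon)$, so that $R'(\Xcal)\le1$.  Every $f\in K(R')$
  satisfies $f\ge\log(R+\frac1n)-\epsilon$, and therefore
  \begin{equation*}
    (1-\epsilon)f+\epsilon(g_{R}+1)\ge\log\left(R+\tfrac1n\right).
  \end{equation*}
  Since $Z$ is convex and $Z(g_{R}+1)\le3e^{D+1}$, the function on the left lies in $K(R)$.  So $K(R)$ contains a
  homothetic copy of $K(R')$ with ratio $1-\epsilon$, and
  \begin{equation*}
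    \vol K(R)\ge(1-\epsilon)^{n}V\ge\tfrac12e^{-2\epsilon n}\vol K.
  \end{equation*}
  Finally, $K(R)\subseteq\{f\in K:e^{f}\ge\epsilon P\}$.
\end{proof}

The other two lemmas are purely geometric and are proved by standard methods.

\begin{lemma}
  \label{lem:ball}
  Let $K\subseteq\Rb^{n}$ be an isotropic convex body, and let $1\le l<n$.  There are a point $z$ and an $l$-dimensional
  linear subspace $F$ such that $z+\rho B\subseteq K+F$, where $\rho=\sqrt n\,e^{-Cn/l}$.
\end{lemma}
\begin{proof}
  By Markov's inequality $K_{0}=K\cap\sqrt{2n}B$ has at least half the volume of~$K$.  The function
  $z\mapsto\vol(K_{0}\cap(2z-K_{0}))$ vanishes outside of $K_{0}$ and has integral $2^{-n}(\vol K_{0})^{2}$.  So for
  some $z$ the symmetric convex set $(K_{0}-z)\cap(z-K_{0})$ has volume at least $2^{-n-1}\vol K$.  Write this set as
  $\sqrt{2n}S$.  It is contained in $\frac12(K_{0}-K_{0})$, whence $S\subseteq B$.

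  Theorem~\ref{thm:isotropic}(\textit{i}) and $\vol(\sqrt{2n}B)\le(4\pi e)^{n/2}$ imply $\vol S\ge A^{-n}\vol B$ with an
  absolute constant $A$.  Then $B\subseteq S^{\circ}$, and $\vol S^{\circ}\le A^{n}\vol B$ by
  Theorem~\ref{thm:sections}(\textit{i}).  By Theorem~\ref{thm:sections}(\textit{ii}) there is a subspace $H$ of
  codimension $l$ with $S^{\circ}\cap H\subseteq e^{Cn/l}B$.  The polar of $S^{\circ}\cap H$ within $H$ is the
  orthogonal projection of $S$ to $H$.  With $F=H^{\perp}$ this means $e^{-Cn/l}B\subseteq S+F$.  The claim follows from
  $z+\sqrt{2n}S\subseteq K$.
\end{proof}

The next statement is a version of the inequality of Carl and Pajor~\cite{CP88}.  The Gaussian width in its proof is
estimated by Maurey's sampling argument, as in~\cite{Bellec19}.

\begin{lemma}
  \label{lem:width}
  Let $a_{1},\dots,a_{N}\in B$ span $\Rb^{n}$, let $1\le l<n$, and put $\Lambda=\log(eN/l)$.  There is an
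  $l$-dimensional linear subspace $F$ such that
  \begin{equation*}
    \min_{\eta\in F}\max_{x}|\ip{a_{x}}{\xi-\eta}|\le C\sqrt{\Lambda/l}\;|\xi|\qquad\text{for all }\xi\in\Rb^{n}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $L$ be the convex hull of the vectors $\pm a_{x}$.  By linear programming duality the left hand side equals
  $\max\{\ip y\xi:y\in L\cap F^{\perp}\}$.  So it suffices to find a subspace $H$ of codimension $l$ with
  $L\cap H\subseteq C\sqrt{\Lambda/l}\,B$.  Let $j=\lfloor\gamma l/\Lambda\rfloor$, where $\gamma\in(0,1)$ is an
  absolute constant chosen below.  If $j=0$, then any $H$ works, because $L\subseteq B$.

  Let $j\ge1$ and $L_{j}=L\cap j^{-1/2}B$.  Let $\Acal$ be the set of unit vectors in the directions of the nonzero sums
  of $j$ vectors $\pm a_{x}$, with repetitions allowed.  Then $\Acal=-\Acal$ and
  $|\Acal|\le\binom{2N+j-1}{j}\le(3eN/j)^{j}$.  Each $y\in L_{j}$ is the mean of a random vector with values among the
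  $\pm a_{x}$.  The average $Y$ of $j$ independent copies satisfies $\mathbb{E}|Y|^{2}\le|y|^{2}+1/j\le2/j$.  Hence
  $\ip gy=\mathbb{E}\ip gY\le\sqrt{2/j}\max_{v\in\Acal}\ip gv$ for every $g\in\Rb^{n}$, and so
  \begin{equation*}
    \omega(L_{j})\le\sqrt{2/j}\sqrt{2\log|\Acal|}\le2\sqrt{\log(3eN/j)}.
  \end{equation*}
  The function $t\log(3eN/t)$ increases on $(0,N]$, and $\Lambda\ge1$.  Therefore
  \begin{equation*}
    j\,\omega(L_{j})^{2}\le\frac{4\gamma l}{\Lambda}\left(\Lambda+\log\frac{3\Lambda}{\gamma}\right)
    \le4\gamma\left(2+\log\frac3\gamma\right)l.
  \end{equation*}
  If $\gamma$ is small enough, then Theorem~\ref{thm:sections}(\textit{iii}) gives $H$ of codimension $l$ with
  $L_{j}\cap H\subseteq\frac12j^{-1/2}B$.  The convex set $L\cap H$ then contains the origin but no point of norm
  $j^{-1/2}$, so it lies in $j^{-1/2}B$.  This is enough, since $j\ge\gamma l/(2\Lambda)$.
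\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper-k}]
  Let $K$ be as in Lemma~\ref{lem:body}.  Identify $\Lcal$ with $\Rb^{n}$ by an affine map that makes $K$ isotropic;
  this preserves convex combinations.  For $P\in\pmsX$ and $0<\epsilon\le\frac12$ let $p$ be the point of least norm in
  the compact convex set $\{f\in K:e^{f}\ge\epsilon P\}$.  If $p\neq0$, then this set lies in the half-space
  $\{y:\ip{y}{p/|p|}\ge|p|\}$.  Lemma~\ref{lem:body}(\textit{ii}) and Theorem~\ref{thm:isotropic}(\textit{ii}) give
  $\frac12e^{-2\epsilon n}\le2e^{-|p|/C}$.  Thus
  \begin{equation}
    \label{eq:near}
    |p|\le C_{1}(1+\epsilon n)
  \end{equation}
  with an absolute constant $C_{1}\ge1$.  Take $z$, $F$ and $\rho$ from Lemma~\ref{lem:ball}, and put
  \begin{equation*}
    \delta=\frac{1}{\log n}<1,\qquad\epsilon=\frac{\delta\rho}{2C_{1}n}\le\frac12.
  \end{equation*}
  Since $\log(1/\epsilon)\le\frac12\log n+\log\log n+Cn/l$, it suffices to prove
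  $\Gamma_{l}(\Ecal)\le\log(3e^{2}/\epsilon)$.  If $\epsilon n<1$, then this follows from Corollary~\ref{cor:point}.

  Assume $\epsilon n\ge1$, and let $\Ecal'$ be the subfamily given by the affine subspace $\delta z+F$.  It has
  dimension at most $l$.  Let $P\in\pmsX$, and let $p$ be as above.  By~\eqref{eq:near}, $|p|\le\delta\rho$.  Hence
  $z-\frac{1-\delta}{\delta}p$ lies in $z+\rho B$, and so it lies in $q+F$ for some $q\in K$.  The point
  $f=(1-\delta)p+\delta q$ belongs both to $K$ and to $\delta z+F$.  As a function on $\Xcal$ it satisfies
  \begin{equation*}
    e^{f}\ge(\epsilon P)^{1-\delta}n^{-\delta}\ge\frac{\epsilon P}{e}\quad\text{and}\quad Z(f)\le3e^{D+1}.
  \end{equation*}
  By~\eqref{eq:dominate}, $\DEp(P)\le D+\log(3e^{2}/\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper-D}]
  The second inequality follows from $N\le ne^{D}$, which is~\eqref{eq:rauh}.  For the first, let $\mu$ be the average
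  of the uniform distribution and the distribution $\mu_{0}$ of Theorem~\ref{thm:design}, and write
  $\|h\|_{\mu}^{2}=\sum_{x}\mu(x)h(x)^{2}$.  On the Euclidean space $(\Tt,\|\cdot\|_{\mu})$ the $N$ evaluations
  $\vartheta\mapsto\vartheta(x)$ have norm at most $\sqrt{2n}$, and they span the dual space.  By
  Lemma~\ref{lem:width} there is an $l$-dimensional subspace $F\subseteq\Tt$ such that
  \begin{equation}
    \label{eq:kappa}
    \min_{\eta\in F}\|\vartheta-\eta\|_{\infty}\le\kappa\|\vartheta\|_{\mu}\text{ for all }\vartheta\in\Tt,
    \quad\text{where }\kappa=C\sqrt{\frac nl\log\frac{eN}{l}}\ge1.
  \end{equation}

  The set $\Theta=\{f\in\Lcal:e^{f}\ge\mu,\ Z(f)\le2e^{D}\}$ is compact and convex, and it is nonempty by
  Lemma~\ref{lem:majorant}.  For $f\in\Theta$ the function $h=f-\log\mu$ is non-negative, and
  $\sum_{x}\mu(x)e^{h(x)-D-\log2}\le1$.  Since $\max\{t,0\}^{2}\le e^{t}$ for all real $t$,
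  \begin{equation*}
    \|h\|_{\mu}\le D+\log2+\left\|\max\{h-D-\log2,0\}\right\|_{\mu}\le D+2.
  \end{equation*}
  So $\Theta$ has diameter at most $2(D+2)$ with respect to $\|\cdot\|_{\mu}$.

  Let $s=\lceil4\kappa^{2}(D+2)^{2}\rceil$ and $\Theta_{P}=\{f\in\Theta:e^{f}\ge P/s\}$ for $P\in\pmsX$.  Any $s$ of
  these compact convex sets have a common point, by Lemma~\ref{lem:majorant} applied to
  $R=\mu+\frac1s(P_{1}+\dots+P_{s})$.  It follows that some $f_{*}\in\Theta$ is within $\|\cdot\|_{\mu}$-distance
  $1/\kappa$ of every $\Theta_{P}$.  This is an instance of the dimension-free Helly theorem of~\cite{ABMT20}, and it
  can be seen directly as follows.  Suppose that there is no such point, and fix $f_{0}\in\Theta$.  For $i=1,\dots,s$
  choose $P_{i}$ such that the distance from $f_{i-1}$ to $\Theta_{P_{i}}$ exceeds $1/\kappa$, and let $f_{i}$ be the
  point of $\Theta_{P_{1}}\cap\dots\cap\Theta_{P_{i}}$ nearest to $f_{0}$.  Then $f_{i-1}$ is the point nearest to
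  $f_{0}$ in a convex set that contains $f_{i}$, so
  \begin{equation*}
    \|f_{i}-f_{0}\|_{\mu}^{2}\ge\|f_{i-1}-f_{0}\|_{\mu}^{2}+\|f_{i}-f_{i-1}\|_{\mu}^{2}
    >\|f_{i-1}-f_{0}\|_{\mu}^{2}+\kappa^{-2}.
  \end{equation*}
  This gives $\|f_{s}-f_{0}\|_{\mu}>2(D+2)$, contradicting the bound on the diameter.

  Let $\Ecal'$ be the subfamily given by $f_{*}+F$.  For $P\in\pmsX$ choose $f\in\Theta_{P}$ with
  $\|f-f_{*}\|_{\mu}\le1/\kappa$.  By~\eqref{eq:kappa} there is $f'\in f_{*}+F$ with $\|f-f'\|_{\infty}\le1$.  Then
  $e^{f'}\ge P/(es)$ and $Z(f')\le2e^{D+1}$, so $\DEp(P)\le D+\log(2e^{2}s)$ by~\eqref{eq:dominate}.  The claim follows
  from $s\le5\kappa^{2}(D+2)^{2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If $k\ge2$ and $l=\lfloor k/2\rfloor$, then $n/l\le4$.  So the upper bounds follow from Theorems~\ref{thm:upper-k}
  and~\ref{thm:upper-D}, together with Corollary~\ref{cor:point} for families of dimension at most one.  Since
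  $\Gamma(\Ecal)\ge0$, the lower bounds need only be proved for large $k$ and~$D$.  The first one is
  Theorem~\ref{thm:example} with $m=\lceil k/2\rceil$.  The family in that theorem contains the uniform distribution, so
  $\max\DE\le\log N\le C_{2}k\log^{2}k$ with an absolute constant $C_{2}\ge1$.  The second lower bound follows by taking
  $k=\lfloor D/(C_{2}\log^{2}D)\rfloor$.
\end{proof}

Theorem~\ref{thm:upper-D} can be restated in terms of inclusion optimality.

\begin{cor}
  \label{cor:inclusion}
  For every $D'\ge D$ the family $\Ecal$ contains an inclusion $D'$-optimal family of dimension at most
  $C(D'+2)^{3}e^{D-D'}(k+1)$.  The exponent $3$ cannot be replaced by any number smaller than $\frac12$.
\end{cor}
\begin{proof}
  Among the subfamilies with $\max\DEp\le D'$, one of least dimension is inclusion $D'$-optimal.  If $D'>D+\log n$, then
  this dimension is zero by Corollary~\ref{cor:point}.  Otherwise $e^{D-D'}n\ge1$.  Let
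  $l=\lceil C_{3}(D'+2)^{3}e^{D-D'}n\rceil$ with a large absolute constant $C_{3}$.  If $l>k$, then there is nothing to
  prove.  If $l\le k$, then $\log(n/l)\le D'-D-3\log(D'+2)-\log C_{3}$, and Theorem~\ref{thm:upper-D} gives
  $\Gamma_{l}(\Ecal)<D'-D$.

  For the last statement take the family of Theorem~\ref{thm:example} with $m=\lceil k/2\rceil$, and let
  $D'=D+\frac12\log(k/\log k)-11$.  Every subfamily with $\max\DEp\le D'$ has dimension larger than $k/2$, whereas
  $e^{D-D'}(k+1)\le C\sqrt{k\log k}$ and $D'\le Ck\log^{2}k$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For partition models one bit of accuracy can be traded for half of the parameters.  Corollary~\ref{cor:inclusion} shows
that the same exchange rate is available inside every exponential family, up to a factor in the dimension that is
polynomial in the permitted error $D'$.  Such a factor cannot be avoided, even if the initial family is optimal up to an
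additive constant.  So a search among subfamilies loses only a bounded factor as long as the errors are bounded, but it
can lose a factor of order $\sqrt{k/\log k}$ when they are not.

The fraction one half plays no special role.  By Theorems~\ref{thm:example} and~\ref{thm:upper-k}, the worst-case cost
of keeping any fixed fraction $\alpha\in(0,1)$ of the parameters is $\frac12\log k+O(\log\log k)$, with a constant that
depends on~$\alpha$.  The large state space in Theorem~\ref{thm:example} is needed: By Theorem~\ref{thm:main}, a family
that contains the uniform distribution has halving cost at most $3\log\log N+C$, so a cost of $(\frac12-o(1))\log k$
requires $\log N\ge k^{1/6-o(1)}$.

Several points remain open.  The coefficient of $\log D$ in Theorem~\ref{thm:main} is only located between $\frac12$
and~$3$.  The worst-case cost is not determined when $l$ or $k-l$ is a power of $k$ with exponent in $(0,1)$.  Finally,
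the families of Section~\ref{sec:lower} are built from random vectors, and the arguments here do not decide whether
hierarchical models can have unbounded halving cost.

\begin{thebibliography}{99}

\bibitem{ABMT20} K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai, ``Theorems of Carath\'eodory, Helly, and
  Tverberg without dimension,'' \emph{Discrete Comput. Geom.}, vol.~64, pp.~233--258, 2020.

\bibitem{AH23} Y.~Alexandr and S.~Ho\c{s}ten, ``Maximum information divergence from linear and toric models,''
  arXiv:2308.15598, 2023.

\bibitem{Ay02} N.~Ay, ``An information-geometric approach to a theory of pragmatic structuring,'' \emph{Ann. Probab.},
  vol.~30, pp.~416--436, 2002.

\bibitem{Bellec19} P.~C. Bellec, ``Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex
  aggregation,'' \emph{Bernoulli}, vol.~25, pp.~3016--3040, 2019.

\bibitem{BGVV14} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou, \emph{Geometry of Isotropic Convex
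    Bodies}.  American Mathematical Society, 2014.

\bibitem{CP88} B.~Carl and A.~Pajor, ``Gelfand numbers of operators with values in a Hilbert space,'' \emph{Invent.
    Math.}, vol.~94, pp.~479--504, 1988.

\bibitem{Gluskin81} E.~D. Gluskin, ``Diameter of the Minkowski compactum is approximately equal to $n$,'' \emph{Funct.
    Anal. Appl.}, vol.~15, pp.~57--58, 1981.

\bibitem{GLT01} E.~D. Gluskin, A.~E. Litvak, and N.~Tomczak-Jaegermann, ``An example of a convex body without symmetric
  projections,'' \emph{Israel J. Math.}, vol.~124, pp.~267--277, 2001.

\bibitem{KW60} J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.},
  vol.~12, pp.~363--366, 1960.

\bibitem{KL25} B.~Klartag and J.~Lehec, ``Affirmative resolution of Bourgain's slicing problem using Guan's bound,''
  \emph{Geom. Funct. Anal.}, vol.~35, 2025, arXiv:2412.15044.

\bibitem{MP90} M.~Meyer and A.~Pajor, ``On the Blaschke--Santal\'o inequality,'' \emph{Arch. Math.}, vol.~55,
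  pp.~82--93, 1990.

\bibitem{MRA13} G.~Mont\'ufar, J.~Rauh, and N.~Ay, ``Maximal information divergence from statistical models defined by
  neural networks,'' in \emph{Geometric Science of Information}, 2013, arXiv:1303.0268.

\bibitem{PT86} A.~Pajor and N.~Tomczak-Jaegermann, ``Subspaces of small codimension of finite-dimensional Banach
  spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~97, pp.~637--642, 1986.

\bibitem{Pisier89} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}.  Cambridge University Press,
  1989.

\bibitem{Rauh11} J.~Rauh, ``Finding the maximizers of the information divergence from an exponential family,''
  \emph{IEEE Trans. Inform. Theory}, vol.~57, pp.~3236--3247, 2011.

\bibitem{Rauh13} J.~Rauh, ``Optimally approximating exponential families,'' \emph{Kybernetika}, vol.~49, pp.~199--215,
  2013.  Statements are numbered as in arXiv:1111.0483.

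\bibitem{ST04} S.~J. Szarek and N.~Tomczak-Jaegermann, ``Saturating constructions for normed spaces,'' \emph{Geom.
    Funct. Anal.}, vol.~14, pp.~1352--1375, 2004.

\end{thebibliography}

\end{document}
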